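# Arbitrary Weights in Modified Generalized Mixed Equilibrium Problems: Convergence and Divergence without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finitely many generalized mixed equilibrium problems that share a monotone bifunction and a convex function, have inverse strongly monotone operators, and possess a common solution. We study the resolvent iteration that uses a new convex combination of the operators at each step, with step sizes in a compact part of the usual range. In finite dimensions it converges for every sequence of weights, although its limit need not be a common solution. If a common solution is assumed only for the weights in a compact convex set, this remains true exactly when the set is a polytope. For two operators in a Hilbert space, weak convergence is guaranteed for all weights from a closed set $W\subseteq[0,1]$ if and only if $W=\{0,1\}$ or $W$ omits $0$ or $1$. When the bifunction satisfies the triangle inequality, no restriction on $W$ is needed. In finite dimensions we also characterize the weights for which the Halpern version always reaches the nearest common solution.

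**MSC:** 47H05; 47H09; 47J25; 90C33

**Keywords:** generalized mixed equilibrium problem; inverse strongly monotone mapping; arbitrary weights; Halpern iteration

## 1. Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$.

**Definition 1.1.** Given $\beta>0$, we call $A:C\to H$ *$\beta$-inverse strongly monotone* when $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y\in C$.

For $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the solutions of the *generalized mixed equilibrium problem* [1] form the set
$$GMEP(F,\varphi,A)=\{x\in C: F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
Convex minimization problems, variational inequalities and saddle point problems are special cases.

In 2012, Kangtunyakarn [2] treated two operators at once, for $\varphi=0$, through the combination $aA+(1-a)B$. In 2021, Khuangsatung, Suantai and Kangtunyakarn [3, Lemma 2.13] proved, for inverse strongly monotone $A,B$ and $0<a<1$, that
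$$GMEP(F,\varphi,aA+(1-a)B)=GMEP(F,\varphi,A)\cap GMEP(F,\varphi,B) \tag{1.1}$$
whenever the right side is nonempty. On this identity they built an iteration whose weights satisfy $\sum|a_{n+1}-a_n|<\infty$. Besides the usual conditions (A1)–(A4) recalled below, they assumed
$$F(x,z)\le F(x,y)+F(y,z),\quad\forall x,y,z\in C. \tag{1.2}$$

Condition (1.2) is strong. With (A1) and (A2) it makes $F$ antisymmetric, and then $F(x,y)=F(x_0,y)-F(x_0,x)$ for any fixed $x_0$. Thus it excludes even bilinear saddle point problems. Ha et al. [4] showed that the analogue of (1.1) for combinations of bifunctions is false. Example 2.4, which uses their skew bifunction, shows that without (1.2) the left side of (1.1) can be a different set for every $a$.

This leads to the question of the present paper. *When every weight poses a different problem, for which sequences of weights does the iteration still converge?*

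Let $A_1,\dots,A_N:C\to H$, and let $\Delta\subset\mathbb R^N$ be the unit simplex, with vertices $e_1,\dots,e_N$. For $a\in\Delta$ put
$$G_a=\sum_{i=1}^Na^iA_i,\qquad Z(a)=GMEP(F,\varphi,G_a),\qquad \mathcal F=\bigcap_{i=1}^NZ(e_i).$$
We isolate the equilibrium step and the anchor of the scheme in [3]. Given $x_1,u\in C$, $a_n\in\Delta$ and $\alpha_n\in[0,1]$, let
$$\begin{cases}F(u_n,y)+\varphi(y)-\varphi(u_n)+\langle G_{a_n}x_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\[4pt] x_{n+1}=\alpha_nu+(1-\alpha_n)u_n.\end{cases}\tag{1.3}$$

The closest earlier results concern unrestricted products of mappings. In 1965, Amemiya and Ando [5] proved weak convergence for finitely many orthogonal projections. Nonlinear versions were studied by Bruck [6], Dye and Reich [7], and Borodin and Kopecká [8]. In finite dimensions, Aharoni and Censor [9] allowed variable convex combinations of projections, and Elsner, Koltracht and Neumann [10] treated finite families of paracontractions. In these settings only finitely many fixed point sets occur. In (1.3) there may be a continuum of them, and Theorem 3.3 shows that compactness of the family is no substitute for finiteness.

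Under the standing assumptions of Section 2, we prove the following.

- If $\mathcal F\neq\emptyset$, $\alpha_n=0$ and $\dim H<\infty$, then (1.3) converges for all weights. Theorem 3.1 also gives three cases of weak convergence in arbitrary Hilbert spaces.
- For $N=2$, $\mathcal F\ne\emptyset$ and $\alpha_n=0$, Theorem 3.2 determines the closed sets of weights that guarantee weak convergence. Switching between $A$ and $B$ is always safe, but also allowing $(A+B)/2$ can destroy weak convergence, even for constant $A$ and $B$.
- The finite-dimensional result holds for a compact convex set of weights, in place of $\Delta$, only if that set is a polytope (Theorem 3.3).
- In finite dimensions, Theorem 3.4 gives a necessary and sufficient condition on the weights for the anchored scheme always to converge to $P_{\mathcal F}u$. No weight sequence of bounded variation satisfies it.

The main new tool is Lemma 2.7. The comparison of weak cluster points by a first exit time is in the spirit of [7, 8]. The counterexample borrows the idea of prescribing an orbit and then extending the operator from Genel and Lindenstrauss [11], slow drift along a curve from Hundal [12], and curves with Gaussian inner products from Bauschke and Tung [13, 14].

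## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $P_K$ for the metric projection onto $K$, and $t^+=\max\{t,0\}$. Standard facts about monotone and nonexpansive operators can be found in [15]. The bifunction $F$ always satisfies:

(A1) $F(x,x)=0$ for all $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

Our other **standing assumptions** are that $\varphi$ is convex and lower semicontinuous, that each $A_i$ is $\beta$-inverse strongly monotone, and that $r_n\in[\underline r,\overline r]\subset(0,2\beta)$.

**Lemma 2.1.** [16] *Let $\Theta:C\times C\to\mathbb R$ satisfy (A1)–(A4). Define*
$$Mx=\{w\in H:\Theta(x,y)\ge\langle w,y-x\rangle,\ \forall y\in C\}$$
*for $x\in C$, and $Mx=\emptyset$ otherwise. Then $M$ is maximal monotone.*

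We take $\Theta(x,y)=F(x,y)+\varphi(y)-\varphi(x)$, which satisfies (A1)–(A4). Then $z\in Z(a)$ means $-G_az\in Mz$, and the first line of (1.3) says that
$$w_n:=\frac{x_n-u_n}{r_n}-G_{a_n}x_n\in Mu_n. \tag{2.1}$$
Thus $u_n=(I+r_nM)^{-1}(I-r_nG_{a_n})x_n$. This step is a nonexpansive mapping with fixed point set $Z(a_n)$. Hence every $Z(a)$ is closed and convex, and clearly $\mathcal F\subseteq Z(a)$.

**Lemma 2.2.** [17] *Let $K\subset H$ be a closed ball and let $\mathcal G\subseteq H\times K$ be monotone. For each $x\in H$ there is $w\in K$ such that $\mathcal G\cup\{(x,w)\}$ is monotone.*

**Lemma 2.3.** *For $\mathcal G$ as in Lemma 2.2, there is a bifunction $F$ on $H\times H$ satisfying (A1)–(A4) whose operator $M$, with $\varphi=0$, has a graph containing $\mathcal G$.*

*Proof.* By Zorn's lemma, enlarge $\mathcal G$ to a set that is maximal among the monotone subsets of $H\times K$. By Lemma 2.2,
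$$F(x,y)=\sup\{\langle w,y-x\rangle:(x,w)\in\mathcal G\}$$
is finite everywhere. Conditions (A1), (A2), (A4) and the inclusion of graphs are immediate. If $(x_k,w_k)\in\mathcal G$, $x_k\to x$ and $w_k\rightharpoonup w$, then $(x,w)\in\mathcal G$ by maximality. Since $K$ is weakly compact, $F(\cdot,y)$ is upper semicontinuous, which gives (A3). ∎

**Example 2.4.** Let $N\ge2$, $C=[0,1]^2$, $\varphi=0$ and $F((s,t),(s',t'))=ts'-st'$. Fix $i$, and let $A_i\equiv0$ and $A_j\equiv(0,1)$ for $j\ne i$. With $c=1-a^i$, a point $(s,t)\in C$ lies in $Z(a)$ exactly when $\min\{0,c-s\}\ge ct$. Hence
$$Z(e_i)=\{0\}\times[0,1],\qquad Z(a)=[0,1-a^i]\times\{0\}\quad(a\ne e_i),\qquad \mathcal F=\{0\}.$$

For the rest of this section, assume $\mathcal F\ne\emptyset$ and translate a chosen point of $\mathcal F$ to the origin. Put $p_i=A_i0$ and $p_a=\sum_ia^ip_i$, so that $-p_i\in M0$. Define
$$m_n^i=\langle w_n+p_i,u_n\rangle\ge0,\qquad h_n^i=\langle A_ix_n-p_i,x_n\rangle\ge\beta\|A_ix_n-p_i\|^2,$$
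$$E_n=\|x_n-u_n\|^2+\sum_ia_n^i(m_n^i+h_n^i),$$
$$Y_i=\{z\in C:A_iz=p_i\text{ and }\langle p_i,z\rangle\le\langle p_j,z\rangle\text{ for all }j\}.$$
In Lemmas 2.5 and 2.7, $\{n_k\}$ may be any sequence of indices.

**Lemma 2.5.** *The following statements hold.*

(1) *There is $\kappa>0$ with $\|u_n\|^2\le\|x_n\|^2-\kappa E_n$ for all $n$. In particular, $\{x_n\}$ and $\{u_n\}$ are bounded.*

(2) *If $z\in Z(b)$ and $b^i>0$, then $z\in Y_i$.*

(3) *Each $Y_i$ is weakly sequentially closed. If $x_{n_k}\rightharpoonup y$, $a_{n_k}\to a$ and $E_{n_k}\to0$, then $y\in Z(a)$. If moreover $\liminf_k(m^i_{n_k}+h^i_{n_k})=0$, then $y\in Y_i$.*

*Proof.* (1) Put $d=x_n-u_n$ and $g_i=A_ix_n-p_i$. By (2.1), $d=r_n\sum_ia_n^i(w_n+p_i+g_i)$, so
$$\|x_n\|^2-\|u_n\|^2=\|d\|^2+2r_n\sum_ia_n^i\big(m_n^i+h_n^i-\langle g_i,d\rangle\big).$$
Fix $\theta\in(\overline r/(2\beta),1)$ and use $2r_n\langle g_i,d\rangle\le\theta\|d\|^2+r_n^2h_n^i/(\theta\beta)$. This gives the inequality. By induction, $\|x_n\|\le\max\{\|u\|,\|x_1\|\}$.

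(2) Apply (1) to a step with $x_n=u_n=z$ and $a_n=b$. Then $E_n=0$, so $h_n^i=m_n^i=0$. Thus $A_iz=p_i$, and the remaining inequalities follow from the general relation
$$\langle p_j-p_i,u_n\rangle=m_n^j-m_n^i\ge-m_n^i. \tag{2.2}$$

(3) If $y_k\rightharpoonup y$ in $C$ and $A_iy_k\to p_i$, then
$$\beta\|A_iy_k-A_iy\|^2\le\langle A_iy_k-A_iy,y_k-y\rangle\to0,$$
so $A_iy=p_i$. This proves that $Y_i$ is weakly sequentially closed. Together with (2.2), it also proves the last assertion. That assertion applies whenever $a^i>0$, so $G_ay=p_a$.

Finally, $\beta\|G_{a_n}x_n-p_{a_n}\|^2\le E_n$, so $w_{n_k}\to-p_a$, while $u_{n_k}\rightharpoonup y$. Maximal monotonicity gives $-p_a\in My$. ∎

**Definition 2.6.** Let $z\in C$ and $y\in Z(a)$. The pair $(y,a)$ is an *obstacle* for $z$ if at least one of the following conditions fails:

(O1) $z\in Z(b)$ for some $b\in\Delta$ such that $b^i>0$ implies $a^i>0$;

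(O2) for every $i$, $y\in Y_i$ implies $z\in Y_i$.

An obstacle always has $y\ne z$, since otherwise both conditions hold with $b=a$.

**Lemma 2.7.** *Let $z\in C$, $x_{n_k}\rightharpoonup y$, $a_{n_k}\to a$ and $K_k\to\infty$. If*
$$\langle x_{n_k}-u_{n_k},z\rangle>K_kE_{n_k}\quad\text{for all }k,$$
*then $(y,a)$ is an obstacle for $z$.*

*Proof.* The left side is bounded, so $E_{n_k}\to0$ and $y\in Z(a)$. Suppose that (O1) and (O2) hold. By Lemma 2.5(2), $-p_b\in Mz$ and $\langle p_b,z\rangle=\min_j\langle p_j,z\rangle$. For $n=n_k$, write
$$\frac1{r_n}\langle x_n-u_n,z\rangle=\langle w_n+p_b,z\rangle+\sum_ia_n^i\langle A_ix_n-p_b,z\rangle.$$
We show that, for large $k$, each term on the right is at most a fixed multiple of $E_n$.

Monotonicity of $M$ gives
$$\langle w_n+p_b,z\rangle\le\langle w_n+p_b,u_n\rangle=\sum_ib^im_n^i,$$
and this is $O(E_n)$ by (O1). If $z\in Y_i$, then
$$\langle A_ix_n-p_b,z\rangle=\langle A_ix_n-A_iz,z\rangle\le\langle A_ix_n-A_iz,x_n\rangle=h_n^i.$$
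If $z\notin Y_i$, then $y\notin Y_i$ by (O2). By Lemma 2.5(3), $m_n^i+h_n^i$ is then bounded away from zero for large $k$, so $a_n^i=O(E_n)$. The factor multiplying $a_n^i$ is bounded. These estimates contradict $K_k\to\infty$. ∎

## 3. Main Results

We first treat the scheme without an anchor.

**Theorem 3.1.** *Under the standing assumptions, let $\mathcal F\ne\emptyset$ and let $\{x_n\}$ be generated by (1.3) with $\alpha_n=0$. Let $\omega$ be the set of cluster points of $\{a_n\}$. Suppose that one of the following conditions holds:*

**(i)** *$\dim H<\infty$;*

**(ii)** *$\liminf_na_n^i>0$ for every $i$;*

**(iii)** *$N=2$, and $\omega$ does not contain both $e_1$ and $e_2$;*

**(iv)** *$N=2$, and $Z(a)=\mathcal F$ for all $a\in\omega\setminus\{e_1,e_2\}$.*

*Then $\{x_n\}$ converges weakly to a point of $\bigcap_{a\in\omega}Z(a)$.*

*Proof.* We may assume $0\in\mathcal F$. The proof has five steps.

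**Step 1.** *Stable cluster points.* By Lemma 2.5, $\sum E_n<\infty$, and so $x_{n+1}-x_n\to0$. Let $\Omega$ be the set of weak cluster points of $\{x_n\}$. By Lemma 2.5(3), $\Omega\subseteq\bigcup_{a\in\omega}Z(a)$, and it suffices to prove that $\Omega$ is a singleton.

Call $z\in\Omega$ *stable* if, for some $K>0$, we have $\langle x_n-x_{n+1},z\rangle\le KE_n$ for all large $n$. In that case the bounded sequence $\langle x_n,z\rangle$ has summable negative increments, so it converges. Therefore
$$\langle y-z,z\rangle=0,\quad\forall y\in\Omega. \tag{3.1}$$
In particular, any two stable points coincide.

**Step 2.** *Every unstable $z\in\Omega$ belongs to a weakly connected set $\Gamma(z)\subseteq\Omega$ of unstable points. This set contains the point $y$ of some obstacle $(y,a)$ for $z$ with $a\in\omega$, and*
$$\langle y'-z,z\rangle\ge0,\quad\forall y'\in\Gamma(z). \tag{3.2}$$

Choose $n_k\to\infty$ with $x_{n_k}\rightharpoonup z$ and $k\sum_{n\ge n_k}E_n\to0$. Let $n_k'$ be the first $n\ge n_k$ with $\langle x_n-x_{n+1},z\rangle>kE_n$. Let $\Gamma(z)$ consist of the weak cluster points of all sequences $\{x_{l_k}\}$ with $n_k\le l_k\le n_k'$.

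For $n_k\le l\le n'_k$ we have
$$\langle x_l-x_{n_k},z\rangle\ge-k\sum_{n\ge n_k}E_n,$$
which gives (3.2). Lemma 2.7, applied to a subsequence of $\{n_k'\}$, provides the obstacle. If some $y'\in\Gamma(z)$ were stable, then (3.1) would give $\langle z-y',y'\rangle=0$. Adding (3.2) would give $y'=z$, a contradiction.

On the weak closure of $\{x_n\}$, the weak topology is compact and is induced by a metric dominated by the norm distance. The set $\Gamma(z)$ is closed in this space. Suppose that it splits into two disjoint nonempty compact parts, with $z$ in the first. Then infinitely many of the strings $x_{n_k},\dots,x_{n_k'}$ travel from near the first part to near the second, with steps tending to zero. They produce a point of $\Gamma(z)$ at positive distance from both parts, which is impossible. Thus $\Gamma(z)$ is connected.

**Step 3.** *Cases (i) and (ii).* In case (i), take $z\in\Omega$ of largest norm. If $z$ were unstable, its obstacle would satisfy
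$$\|y\|^2\ge\|z\|^2+\|y-z\|^2>\|z\|^2$$
by (3.2). Hence $z$ is stable. Now (3.1) gives $\|y\|^2=\|z\|^2+\|y-z\|^2$ for all $y\in\Omega$, so $\Omega=\{z\}$.

In case (ii), every $a\in\omega$ has only positive coordinates, and $\Omega\subseteq\bigcap_iY_i$. The obstacle of Step 2 cannot exist, so every point of $\Omega$ is stable.

**Step 4.** *Case (iii).* By symmetry, suppose that $a^1>0$ for all $a\in\omega$. Then
$$\Omega\subseteq Y_1\cap\big(Z(e_1)\cup Y_2\big).$$
Points of $\Omega\cap Z(e_1)\cap Y_2$ are stable, because for them (O2) always holds and (O1) holds with $b=e_1$.

Let $z$ be unstable, and let $(y,a)$ be its obstacle from Step 2. By connectedness, $\Gamma(z)$ lies either in $Z(e_1)\setminus Y_2$ or in $Y_2\setminus Z(e_1)$.

In the first case, (O1) holds with $b=e_1$, and (O2) holds because $z\in Y_1$ and $y\notin Y_2$. In the second case, $y\notin Z(e_1)$ forces both coordinates of $a$ to be positive, so (O1) holds. Also $z\in Y_1\cap Y_2$, so (O2) holds. Both cases contradict the definition of an obstacle.

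**Step 5.** *Case (iv).* Here $\Omega\subseteq Z(e_1)\cup Z(e_2)$. Points of $\Omega\cap\mathcal F$ have no obstacles, so they are stable.

Let $z$ be unstable, say $z\in Z(e_1)$. By connectedness, $\Gamma(z)\subseteq Z(e_1)\setminus Z(e_2)$. The obstacle $(y,a)$ therefore has $a=e_1$. Thus (O1) holds and (O2) must fail, which means that $z\notin Y_2$ and $y\in Y_2$.

We have shown that every unstable point of $Z(e_1)$ lies outside $Y_2$. But $y$ is an unstable point of $Z(e_1)\cap Y_2$, a contradiction. ∎

From now on, when $N=2$, we write $A_1=A$ and $A_2=B$, and identify $a\in[0,1]$ with $(a,1-a)$.

**Theorem 3.2.** *Let $N=2$ and $\alpha_n=0$. For a nonempty closed set $W\subseteq[0,1]$, the following are equivalent.*

**(a)** *In every Hilbert space, for all data satisfying the standing assumptions with $\mathcal F\ne\emptyset$, and for all weights $a_n\in W$, the sequence (1.3) converges weakly.*

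**(b)** *Either $W=\{0,1\}$, or $W$ does not contain both $0$ and $1$.*

*In fact, for each $b\in(0,1)$ there is a weakly divergent example with $C=H$ separable, $\varphi=0$, constant $A$ and $B$, $\mathcal F\neq\emptyset$, $r_n=1$ and $a_n\in\{0,b,1\}$.*

*Proof.* Cases (iii) and (iv) of Theorem 3.1 show that (b) implies (a). For $W=\{0,1\}$ and constant $r_n$, this is a statement about products of two mappings, of the kind studied in [6, 7], and we claim no novelty for that case.

It remains to construct the example. We build a path whose pieces carry the signs $-1,0,1$, which will correspond to the weights $0,b,1$.

Let $X=V\oplus X_0\oplus X_1\oplus\cdots$. Here $V$ has an orthonormal basis $\sigma_1,\sigma_2,\dots$, and each $X_m$ is a copy of $L^2(\mathbb R)$. Translates of a normalized Gaussian give smooth curves $\psi_m:\mathbb R\to X_m$ with
$$\langle\psi_m(s),\psi_m(t)\rangle=e^{-(s-t)^2}.$$
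Put $\tau_j=(\sigma_1+\dots+\sigma_j)/(2j)$. For $i\le j$ we have $\langle\tau_j,\sigma_i\rangle=1/(2j)$ and $\langle\tau_j,\tau_i\rangle=1/(4j)$.

**Step 1.** *A signed curve.* We define
$$\gamma(t)=R(t)\psi_0(\chi(t))+v(t),\qquad t\ge0,\quad v(t)\in V,$$
with $R,\chi,v$ continuous. Call $[j,j+1]$ *level $j$*. Level $0$ is a single piece of sign $0$, on which $R(t)=t$, $\chi=0$ and $v=0$. On level $j\ge1$, let $\dot R=11R/j^2$. Thus $1\le R(t)\le\bar R:=e^{22}$ for $t\ge1$.

Put $\rho_0=1$. For $j\ge1$, put $\Lambda_j=4\bar R^2/\rho_{j-1}$, and choose an integer $\nu_j$ so large that $\rho_j=\Lambda_j/\nu_j$ satisfies
$$20\Lambda_j\rho_j\le j^{-2}e^{-\log^2(j+1)}. \tag{3.3}$$
Then $\rho_j/\rho_{j-1}<j^{-2}$. So $\rho_j$ decreases and $\Lambda_j$ increases.

Divide level $j$ into $5\nu_j$ equal closed pieces. Let $v$ be affine on each piece and run $\nu_j$ times through the loop
$$0\to\rho_j\sigma_j\to\rho_j(\sigma_j+\tau_j)\to\rho_j(-\sigma_j+\tau_j)\to-\rho_j\sigma_j\to0.$$
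The five sides have signs $0,1,0,-1,0$, in this order. Let $\dot\chi=5\log(1+1/j)\le5/j$ on pieces of sign $1$, and let $\dot\chi=0$ on the others. Then $\chi(j)=\log j$ and $v(j)=0$ for $j\geq1$.

On level $j$ we have $\|v\|\le2\rho_j$ and $\|\dot v\|\le10\Lambda_j$. On its pieces of sign $c\ne0$ we have $\dot v=5c\Lambda_j\tau_j$. If $s$ lies in a piece of level $i$ and sign $c\ne0$, then
$$c\langle\tau_j,v(s)\rangle\ge\frac{\rho_i}{4j}\quad(i\le j),\qquad c\langle\tau_j,v(s)\rangle\ge-\frac{\rho_i}{4i}\quad(i>j). \tag{3.4}$$

Let $t$ be interior to a piece of sign $c$. We claim that
$$\langle\dot\gamma(t),\gamma(s)\rangle\ge0\quad\text{if }s\ge t,\text{ or }c=0,\text{ or }s\text{ lies in a piece of sign }c. \tag{3.5}$$
This is clear for $t<1$. Otherwise let $t$ have level $j\ge1$, let $s$ have level $i$, and put $\delta=\chi(s)-\chi(t)$. Then
$$\langle\dot\gamma(t),\gamma(s)\rangle=R(t)R(s)e^{-\delta^2}\Big(\frac{11}{j^2}+2\dot\chi(t)\delta\Big)+\langle\dot v(t),v(s)\rangle.$$
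There are three cases.

- If $i\ge j$, then $\delta\ge-1/j$ and $|\delta|\le\log(i+1)$. The first term is at least $j^{-2}e^{-\log^2(i+1)}$, and the second is at least $-20\Lambda_i\rho_i$. Now use (3.3).
- If $i<j$ and $c=0$, then $\dot\chi(t)=0$ and $\dot v(t)\perp v(s)$.
- If $i<j$ and both signs equal $c\ne0$, the first term is at least $-5\bar R^2/j$, because $|\delta|e^{-\delta^2}\le1/2$. By (3.4), the second is at least $5\Lambda_j\rho_{j-1}/(4j)=5\bar R^2/j$.

This proves (3.5).

**Step 2.** *A path that repeats longer and longer parts of $\gamma$.* Put
$$Q=\bar R+3,\qquad \lambda=(Q^2-\|\gamma\|^2)^{1/2},\qquad J_m=2^{m^2}\quad(m\ge1).$$
Let $\ell_m\ge1$ be a Lipschitz constant of $(\gamma,\lambda)$ on $[0,J_m]$. Put $K_m=2^mJ_m\ell_m^2$ and $S_m=4Q^2J_{m+1}/\rho_{J_{m+1}}$. Choose decreasing numbers $\kappa_m>0$ with $\kappa_m\max\{J_m\ell_m,S_m\}\le2^{-m}$.

The $m$-th *outward arc* is
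$$y_m(t)=\gamma(t)+\lambda(t)\psi_m(K_mt),\qquad0\le t\le J_m,$$
with the signs of $\gamma$. It has constant norm $Q$ and runs from $f_m=Q\psi_m(0)$ to $f_m'=y_m(J_m)$. The $m$-th *return arc* is
$$\tilde y_m(\theta)=\cos\theta\,f_m'+\sin\theta\,f_{m+1}+\zeta_m(\theta)\tau_{J_{m+1}},\qquad0\le\theta\le\pi/2.$$
Here $\zeta_m$ is a sawtooth function that vanishes at both ends, has slopes $\pm S_m$, and satisfies $|\zeta_m|\le\kappa_m$. Each piece receives the sign of its slope.

Let $y$ be the concatenation of $y_1,\tilde y_1,y_2,\tilde y_2,\dots$. We say that a time interior to a piece of sign $c$ *sees* the origin and all later points on pieces of sign $c$. If $c=0$, it sees all later points. We claim that, for every seen point $y'$,
$$\langle\dot y,y-y'\rangle\le\begin{cases}2^{1-m}/J_m&\text{on the }m\text{-th outward arc},\\ 4Q^22^{-m}&\text{on the }m\text{-th return arc}.\end{cases}\tag{3.6}$$

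On an outward arc, $\langle\dot y,y\rangle=0$. Let $t\le s\le J_m$ and $g=e^{-K_m^2(s-t)^2}$. The term obtained by differentiating $\psi_m$ is nonnegative, so (3.5) gives
$$\langle\dot y_m(t),y_m(s)\rangle\ge g\big(\langle\dot\gamma(t),\gamma(s)\rangle+\dot\lambda(t)\lambda(s)\big)\ge-g\,\ell_m^2(s-t)\ge-\frac{2^{-m}}{J_m}.$$
The middle inequality holds because the bracket vanishes at $s=t$.

For $m'>m$ we have $\langle\dot y_m(t),y_{m'}(s)\rangle=\langle\dot\gamma(t),\gamma(s)\rangle$. By (3.5), this is nonnegative at seen points and at both ends of $y_{m'}$. Consequently every point $y'$ of a later return arc satisfies
$$\langle\dot y_m(t),y'\rangle\ge-2^{-m}/J_m-\ell_m\kappa_m.$$
This proves the first line of (3.6).

On a piece of sign $c$ of the $m$-th return arc, write $J=J_{m+1}$. Then
$$\dot y=-\sin\theta\,f_m'+\cos\theta\,f_{m+1}+cS_m\tau_J,$$
and $f_m',f_{m+1},\tau_J$ are mutually orthogonal. Hence $\langle\dot y,\tilde y_m(\theta')\rangle$ differs from $Q^2\sin(\theta'-\theta)$ by at most $2^{-m}$. This bounds $\langle\dot y,y\rangle$ and settles the points of the same arc.

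Every point $y'$ of a later arc satisfies $\langle f_{m+1},y'\rangle\ge0$. Since $\log(J/J_m)\ge m$, we also have $\langle f_m',y_{m'}(s)\rangle\le Q^2e^{-m^2}$ for $m'>m$ and $s\ge J$. Using (3.4), we obtain the following bounds for seen points on later arcs.

- On an outward arc at level $i\le J$: $\ \langle\dot y,y'\rangle\ge-Q^2+S_m\rho_J/(4J)=0$.
- On an outward arc at level $i>J$: $\ \langle\dot y,y'\rangle\ge-Q^2e^{-m^2}-Q^2\rho_{J+1}/\rho_J\ge-Q^2(e^{-m^2}+J^{-2})$.
- On a return arc: $\ \langle\dot y,y'\rangle\ge-Q^2e^{-m^2}-2^{-m}$.

This proves (3.6). The right side of (3.6) has a finite integral along the whole path. Moreover,
$$\langle y_m(0),\psi_0(0)\rangle=0,\qquad\langle y_m(1),\psi_0(0)\rangle=1\qquad\text{for all }m. \tag{3.7}$$

**Step 3.** *A polygon with strict inequalities.* Subdivide the pieces so finely that the successive division points $z_k$, which include all endpoints of pieces, satisfy $\sum\|z_{k+1}-z_k\|^2<\infty$. Each edge $[z_k,z_{k+1}]$ inherits a sign. Integration over the corresponding part of the path gives
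$$\langle z_{k+1}-z_k,z_{k+1}-y'\rangle=\int\langle\dot y,y-y'\rangle+\tfrac12\|z_{k+1}-z_k\|^2. \tag{3.8}$$

Embed this polygon in $\{0\}\times X\subset\mathbb R\times X$. If its $k$-th edge has sign $c\ne0$, replace that edge by three edges of sign $c$ through the points
$$(0,z_k),\quad(c2^{-k},z_k),\quad(c2^{-k},z_{k+1}),\quad(0,z_{k+1}).$$
Call the middle one *raised*. In the new polygon, a raised edge *sees* the later edges of its own sign, and every other edge sees all later edges.

Renumber the vertices as $\hat q_k$ and the signs as $c_k$. Put
$$\varepsilon_k=\sup_{q'}\langle\hat q_{k+1}-\hat q_k,\hat q_{k+1}-q'\rangle^+,$$
where $q'$ ranges over $0$ and the endpoints of the edges seen by edge $k$. Each inserted vertical edge contributes at most its length. The other edges are covered by (3.6) and (3.8). Hence $\sum\varepsilon_k<\infty$.

Put $\delta_j=(\varepsilon_j+2^{-j})^{1/2}$ and $H=\mathbb R\times X\times\ell^2$. Define $q_k\in H$ by appending to $\hat q_k$ the vector whose $j$-th coordinate is $2\delta_j$ if $k\le j$, is $\delta_j$ if $k=j+1$, and is $0$ otherwise. Let $d_k=q_{k+1}-q_k$. Suppose that $q'=0$, or that $q'=q_l$ is an endpoint of a seen edge with $l\ge k+2$. Then
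$$\langle d_k,q'-q_{k+1}\rangle\ge-\varepsilon_k+\delta_k^2=2^{-k}.$$

The polygon is bounded. So there is $\eta_k\in(0,\|d_k\|]$ such that the convex cone $\{h:\langle d_k,h\rangle\ge\eta_k\|h\|\}$ contains $d_k$ and all these vectors $q'-q_{k+1}$. It follows that
$$\langle d_k,x'-x\rangle\ge\eta_k\|x'-x\| \tag{3.9}$$
whenever $x$ lies on edge $k$, and $x'$ is $0$ or lies on an edge seen by edge $k$.

**Step 4.** *The equilibrium problem.* Let $\mathbf e=(1,0,0)\in H$ and $\xi(x)=\langle x,\mathbf e\rangle$. Put $\mu(1)=1-b$, $\mu(0)=0$ and $\mu(-1)=-b$. Let $D$ be the diameter of the polygon. Choose positive integers $L_k$ successively, so large that:

- $\|d_k\|/L_k\le\eta_j/L_j$ for all $j<k$;
- if edge $k$ is raised, then $2D\|d_k\|/L_k\le\min\{b,1-b\}\,|\xi(q_k)|$.

Let $\mathcal G$ consist of the two pairs $(0,\mu(\pm1)\mathbf e)$ and all pairs
$$\big(x,\ \mu(c_k)\mathbf e-d_k/L_k\big),\qquad x\in[q_k,q_{k+1}],\quad k\ge1.$$
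We check that $\mathcal G$ is monotone. For $x$ on edge $k$ and $x'$ on edge $l\ge k$, the monotonicity product is
$$(\mu(c_k)-\mu(c_l))\,\xi(x)+(\mu(c_l)-\mu(c_k))\,\xi(x')+\Big\langle x'-x,\frac{d_k}{L_k}-\frac{d_l}{L_l}\Big\rangle.$$
The first two terms are nonnegative, because $c\xi=|\xi|$ on every edge of sign $c$. The third term vanishes if $l=k$, and it is nonnegative by (3.9) if edge $k$ sees edge $l$.

In the remaining case, edge $k$ is raised and $c_l\ne c_k$. Then the first term is at least $\min\{b,1-b\}|\xi(q_k)|$, and the third is at least $-2D\|d_k\|/L_k$. So the sum is again nonnegative. The product with $(0,\mu(\pm1)\mathbf e)$ equals
$$(\mu(c_k)-\mu(\pm1))\,\xi(x)-\langle x,d_k\rangle/L_k,$$
which is nonnegative by (3.9).

Take $F$ from Lemma 2.3, and let $A\equiv-(1-b)\mathbf e$ and $B\equiv b\mathbf e$. Then $0\in\mathcal F$ and $-G_a\equiv(a-b)\mathbf e$. Start at $x_1=q_1$. For $k=1,2,\dots$ in turn, use the weight $b+\mu(c_k)\in\{0,b,1\}$ exactly $L_k$ times. By (2.1), these steps traverse $[q_k,q_{k+1}]$ in increments $d_k/L_k$. By (3.7), $\{x_n\}$ does not converge weakly. ∎

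The example can also be given weights in $(0,1)$, as in [3]. By nonexpansiveness, changing the weights by a total amount less than $1/4$ moves each iterate by less than $1/4$, so (3.7) still rules out weak convergence.

The next theorem identifies the property of the simplex on which Theorem 3.1(i) depends.

**Theorem 3.3.** *Let $\alpha_n=0$ and let $P\subseteq\Delta$ be nonempty, compact and convex. The following are equivalent.*

**(a)** *For all finite-dimensional data satisfying the standing assumptions with $\bigcap_{a\in P}Z(a)\ne\emptyset$, and for all weights $a_n\in P$, the sequence (1.3) converges.*

**(b)** *$P$ is a polytope.*

*Proof.* If $P$ is a polytope, apply Theorem 3.1(i) to the $\beta$-inverse strongly monotone operators $G_v$, where $v$ runs over the vertices of $P$.

Otherwise, choose distinct extreme points $v_1,v_2,\dots$ of $P$ that converge to a point $v$ different from all of them. Let $\mathbb D\subset\mathbb R^2$ be the closed unit disc. For $k\ge0$, put $\theta_k=\sum_{j=1}^k1/(8j)$ and $z_k=(\cos\theta_k,\sin\theta_k)$. Consider the compact convex set
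$$\Sigma=\operatorname{conv}\big((P\times\{0\})\cup(\{v\}\times\mathbb D)\cup\{(v_k,z_k):k\ge1\}\big).$$
On $C=\mathbb R^N\times\mathbb D$, define
$$\Phi(\xi,z)=\max\{\langle a,\xi\rangle:(a,z)\in\Sigma\},\qquad F((\xi,z),(\xi',z'))=\Phi(\xi',z)-\Phi(\xi,z').$$
The function $\Phi$ is convex and continuous in $\xi$, and concave and upper semicontinuous in $z$. Hence $F$ satisfies (A1)–(A4).

Take $\varphi=0$, $A_i\equiv(-e_i,0)$ and $r_n=1$. Then $(\xi,z)\in Z(a)$ if and only if
$$\inf_{\xi'}\big(\Phi(\xi',z)-\langle a,\xi'\rangle\big)\ge\max_{a'\in P}\langle a'-a,\xi\rangle.$$
The left side is $0$ if $(a,z)\in\Sigma$, and $-\infty$ otherwise. Thus $0\in Z(a)$ for all $a\in P$, and $\hat z_k:=(0,z_k)\in Z(v_k)$ for $k\ge1$. Since $v_k$ is extreme, every point of $Z(v_k)$ has the form $(\xi,tz_k)$ with $0\le t\le1$.

Let $T_k$ be the step with weight $v_k$. Put $\bar x_0=\hat z_0:=(0,z_0)$ and $\bar x_k=\lim_nT_k^n\bar x_{k-1}$. By Theorem 3.1 for one operator, this limit exists and lies in $Z(v_k)$. Writing $\bar x_{k-1}=(\xi,tz_{k-1})$, we get
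$$\|\bar x_k-\hat z_k\|^2\le\|\bar x_{k-1}-\hat z_k\|^2=\|\bar x_{k-1}-\hat z_{k-1}\|^2+t\|z_k-z_{k-1}\|^2.$$
Hence $\|\bar x_k-\hat z_k\|^2\le\sum_j(8j)^{-2}<1/16$.

Choose $n_k\geq1$ with $\|T_k^{n_k}\bar x_{k-1}-\bar x_k\|\le2^{-k-2}$. Start at $\hat z_0$ and use the weight $v_k$ exactly $n_k$ times, for $k=1,2,\dots$ in turn. By nonexpansiveness, the iterate at the end of block $k$ lies within $1/2$ of $\hat z_k$. The points $z_k$ accumulate at every point of the unit circle, so the iterates diverge. ∎

We now restore the anchor. For $\delta>0$, put
$$I_\delta(n)=\{l<n:\alpha_l+\dots+\alpha_{n-1}\le\delta\}.$$
If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $I_\delta(n)$ is nonempty for large $n$, and $\min I_\delta(n)\to\infty$.

**Theorem 3.4.** *Let $N\ge2$, $a_n\in\Delta$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The following are equivalent.*

**(a)** *For all finite-dimensional data satisfying the standing assumptions with $\mathcal F\ne\emptyset$, and for all $x_1,u\in C$, the sequence (1.3) converges to $P_{\mathcal F}u$.*

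**(b)** *For every $i$ and every $\delta>0$,*
$$\lim_{n\to\infty}\ \max_{l\in I_\delta(n)}a_l^i=1.$$

*In particular, (a) fails whenever $\{a_n\}$ converges.*

*Proof.* Assume (b), and translate so that $P_{\mathcal F}u=0$. Put $L=\limsup\|x_n\|^2$.

**Step 1.** *Every cluster point $z$ with $\|z\|^2=L$ lies in $\mathcal F$.* Let $x_{n_k}\to z$. By (b) and a diagonal argument, there are $l_k<n_k$ with $l_k\to\infty$ such that
$$\sum_{l_k\le n<n_k}\alpha_n\to0,\qquad\max_{l_k\le n<n_k}a_n^i\to1\quad\text{for every }i.$$
Lemma 2.5 gives $\|x_{n+1}\|^2\le\|x_n\|^2-\kappa E_n+\alpha_n\|u\|^2$. Summing over $l_k\le n<n_k$ and using the definition of $L$, we obtain $\sum_{l_k\le n<n_k}E_n\to0$.

Passing to a subsequence, assume that $x_{l_k}\to y$. There are $\rho,K>0$ such that $\langle x_n-u_n,y\rangle\le KE_n$ whenever $\|x_n-y\|\le\rho$. Indeed, otherwise Lemma 2.7 would give an obstacle of the form $(y,a)$ for $y$ itself. For such $n$,
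$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2KE_n+\alpha_n\|u-y\|^2.$$
Induction now gives $\max_{l_k\le n\le n_k}\|x_n-y\|\to0$. Hence $y=z$, and Lemma 2.5(3) shows that $z\in Z(e_i)$ for every $i$.

**Step 2.** *$L=0$.* Suppose that $L>0$. We have $\langle u,z\rangle\le0$ for all $z\in\mathcal F$. By Step 1 and compactness, there is $\eta\in(0,L/2)$ such that, for large $n$,
$$\|x_n\|^2>L-\eta\quad\Longrightarrow\quad2\langle u,x_n\rangle\le L/2.$$
We also have
$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle.$$
Therefore $s_n=(\|x_n\|^2-L+\eta)^+$ eventually satisfies $s_{n+1}\le(1-\alpha_n)s_n$. Thus $s_n\to0$, which contradicts $\limsup s_n=\eta$. This proves (a).

**Step 3.** *Necessity.* Suppose that (b) fails. Then there are $i$, $\delta>0$ and $\varepsilon\in(0,1)$ such that, for infinitely many $n$, we have $a_l^i\le1-\varepsilon$ for all $l\in I_\delta(n)$. For large such $n$, $\sum_{l\in I_\delta(n)}\alpha_l\ge\delta/2$.

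Use Example 2.4 with $u=(1,0)$. Let $\tilde x_l$ be the iteration restarted from $0$ at time $l_0=\min I_\delta(n)$. Nonexpansiveness gives $\|x_l-\tilde x_l\|\le\|x_{l_0}\|$. As long as $l<n$ and $\tilde x_l\in[0,\varepsilon]\times\{0\}$, we have $\tilde x_{l+1}=\alpha_lu+(1-\alpha_l)\tilde x_l$. So for some $l\in[l_0,n]$,
$$\|x_l\|+\|x_{l_0}\|\ge\|\tilde x_l\|\ge\min\{\varepsilon,1-e^{-\delta/2}\}.$$
Hence $\{x_n\}$ does not converge to $0=P_{\mathcal F}u$. ∎

We do not claim that condition (b) of Theorem 3.4 is sufficient in infinite dimensions. We close with two consequences of Theorems 3.1 and 3.2.

**Corollary 3.5.** *Under the standing assumptions, let $H$ be any real Hilbert space, $N=2$, $\mathcal F\ne\emptyset$ and $\alpha_n=0$. Suppose that $F$ satisfies (1.2). Then (1.3) converges weakly for every sequence $\{a_n\}\subseteq[0,1]$. If $\{a_n\}$ converges neither to $0$ nor to $1$, the limit lies in $\mathcal F$.*

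*Proof.* By (1.1), Theorem 3.1(iv) applies. In the situation of the last assertion, $\omega$ contains either a point of $(0,1)$ or both endpoints. In either case $\bigcap_{a\in\omega}Z(a)=\mathcal F$. ∎

**Corollary 3.6.** *Let $M$ be a maximal monotone operator on $H$, and let $P$ be a polytope contained in one value $Mx^*$. Let*
$$x_{n+1}=(I+M)^{-1}(x_n+f_n),$$
*where $f_n\in P$ is arbitrary. If $\dim H<\infty$, then $\{x_n\}$ converges. In $H=\ell^2$ it can fail to converge weakly, even when $P$ is a segment.*

*Proof.* Lemmas 2.5 and 2.7 and Theorem 3.1 use $F$ and $\varphi$ only through the maximal monotonicity of $M$. Apply Theorem 3.1(i) with $C=H$, $r_n=1$ and $A_i\equiv-v_i$, where the $v_i$ are the vertices of $P$. The second assertion is the example of Theorem 3.2, with $P=[-b\mathbf e,(1-b)\mathbf e]\subseteq M0$. ∎
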